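\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,bm}

\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vPsi}{\bm{\Psi}}
\newcommand{\tpsi}{\tilde{\bm{\psi}}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vV}{\bm{V}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\sloppy

\title{A Short Proof of the ``Umbrella'' Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai's ``umbrella'' bound is a lower bound on the Bhattacharyya
coefficients between the codewords of a code for a discrete memoryless
channel. It is expressed through an extension $\vartheta(\rho)$,
$\rho\geq1$, of the Lov\'asz theta function, and its published proof
estimates the largest eigenvalue of a Gram matrix. We show that it is
enough to rescale the vectors attached to the codewords and look at the
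length of their sum. This gives the full statement, with an average over
the codewords in place of a maximum. The same computation shows that
$\rho\,\vartheta(\rho)$ is an upper bound on Gallager's normalized
expurgated coefficient at every block-length, with no sign condition on
the scalar products of the vectors.
\end{abstract}

\section{Introduction}

The low rate behaviour of a noisy channel is described by two quantities
that are both hard to compute. One is the zero-error capacity $C_0$ of
Shannon \cite{shannon}. The other is the reliability function $E(R)$, the
best exponent with which the probability of error can decay at rate $R$.
Lov\'asz \cite{lovasz} bounded $C_0$ by representing non-confusable inputs
with orthogonal vectors. Dalai \cite{umbrella} made this construction
quantitative, borrowing the parameter $\rho\geq1$ from Gallager's
expurgated bound \cite{gallager}. He obtained a function
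$\vartheta(\rho)$, an inequality for the codewords of an arbitrary code
and, as a corollary, a bound on $E(R)$ for $R>\vartheta(\rho)$.

The proof in \cite{umbrella}, which is also that of the journal paper
\cite{journal}, is spectral. Its shortest version known to us is in
\cite[Lemma 1]{elias1} and \cite[Lemma 2]{elias2}, where the same
eigenvalue argument is condensed and stated for a weaker form of the
inequality.

In this paper we prove the inequality, in a slightly stronger form than the
original, with one application of the Cauchy--Schwarz inequality and one of
Jensen's inequality. No matrix appears in the proof. The tools are
classical, and their origins are given in Section~\ref{sec:connections}.
Our contribution is the observation that, after a rescaling, they make the
spectral argument unnecessary.

\section{Basic notions}

\subsection{Codes and reliability}

We consider a discrete memoryless channel (DMC) with finite alphabets
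$\mathcal{X}$, $\mathcal{Y}$ and transition probabilities $W(y|x)$, and we
write $W^{(n)}(\vy|\vx)=\prod_{i=1}^nW(y_i|x_i)$. Logarithms are natural.
A code of block-length $n$ is a list $\vx_1,\ldots,\vx_M$ of elements of
$\mathcal{X}^n$, and its rate is $(\log M)/n$. A decoder partitions
$\mathcal{Y}^n$ into sets $Y_1,\ldots,Y_M$, with maximum probability of
error
\[
P_{e,\max}=\max_m\sum_{\vy\notin Y_m}W^{(n)}(\vy|\vx_m).
\]
Writing $P^{(n)}_{e,\max}(R)$ for the least value of $P_{e,\max}$ at
block-length $n$ and rate at least $R$, we set
\[
E(R)=\limsup_{n\to\infty}-\frac1n\log P^{(n)}_{e,\max}(R).
\]

The channel is \emph{pairwise reversible} \cite{sgb} if, for all $x,x'$,
\begin{equation}
\sum_y\sqrt{W(y|x)W(y|x')}\,\log\frac{W(y|x)}{W(y|x')}=0,
\label{eq:rev}
\end{equation}
the sum being over the $y$ for which both probabilities are positive.
Equivalently, the convex function $s\mapsto\sum_yW(y|x)^{1-s}W(y|x')^s$
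has a minimum at $s=1/2$.

\subsection{Bhattacharyya coefficients and error probability}

As in \cite{umbrella}, let $\vpsi_x$ be the unit vector with entries
$\sqrt{W(y|x)}$, and let
$\vPsi_{\vx}=\vpsi_{x_1}\otimes\cdots\otimes\vpsi_{x_n}$. We abbreviate
$\vPsi_{\vx_m}$ to $\vPsi_m$, and $\dagger$ is the conjugate transpose.
Scalar products of Kronecker products factorize, so that
\[
\vPsi_{\vx}^\dagger\vPsi_{\vx'}=\prod_{i=1}^n\vpsi_{x_i}^\dagger\vpsi_{x_i'}.
\]
This number is the Bhattacharyya coefficient of $\vx$ and $\vx'$.

The rest of this subsection is not used for the theorem. It contains two
standard estimates (see \cite{kailath}, \cite{sgb}) that are needed for
the corollary, and we prove them for completeness. Fix $m\neq m'$ with
$\gamma=\vPsi_m^\dagger\vPsi_{m'}>0$, and let $p$ and $q$ be the output
distributions of the two codewords. Every $\vy$ lies outside $Y_m$ or
outside $Y_{m'}$, so $\sum_{\vy}\min(p,q)\leq2P_{e,\max}$. By the
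Cauchy--Schwarz inequality,
\begin{equation}
\gamma^2\leq\sum_{\vy}\min(p,q)\sum_{\vy}\max(p,q)\leq4P_{e,\max}.
\label{eq:general}
\end{equation}

Suppose now that the channel is pairwise reversible, and let $e^{-\ell}$
be its smallest positive transition probability. Draw $\vy$ from the
product distribution $\sqrt{pq}/\gamma$. Then $L=\log(p(\vy)/q(\vy))$ is a
sum of $n$ independent terms, each at most $\ell$ in absolute value and of
mean zero by \eqref{eq:rev}. Hence
$\mathbb{E}|L|\leq(\mathbb{E}L^2)^{1/2}\leq\ell\sqrt n$. Since
$\min(p,q)=\sqrt{pq}\,e^{-|L|/2}$ wherever $pq>0$, Jensen's inequality
gives
\begin{equation}
2P_{e,\max}\geq\gamma\,\mathbb{E}\,e^{-|L|/2}\geq\gamma\,e^{-\ell\sqrt n/2}.
\label{eq:reversible}
\end{equation}

\section{The ``umbrella'' bound}

Let $\rho\geq1$. Following \cite{umbrella}, a family
$\{\tpsi_x\}_{x\in\mathcal{X}}$ of unit vectors in a real or complex
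Hilbert space is an \emph{orthonormal representation of degree $\rho$} if
\begin{equation}
|\tpsi_x^\dagger\tpsi_{x'}|\leq(\vpsi_x^\dagger\vpsi_{x'})^{1/\rho}
\qquad\text{for all }x,x'.
\label{eq:rep}
\end{equation}
Define
\begin{equation}
\vartheta(\rho)=\min_{\{\tpsi_x\},\,\vf}\ \max_x\
\log\frac{1}{|\vf^\dagger\tpsi_x|^2},
\label{eq:theta}
\end{equation}
where $\{\tpsi_x\}$ ranges over these representations and $\vf$, the
\emph{handle}, over unit vectors. An orthonormal family and its normalized
sum show that $\vartheta(\rho)\leq\log|\mathcal{X}|$. The minimum is
attained by compactness, since $|\mathcal{X}|+1$ dimensions are enough.

We write $[t]_+=\max(t,0)$. The following are Theorem~1 and Corollary~1 of
\cite{umbrella}, except that the middle term in \eqref{eq:main} is an
addition.\footnote{In \cite{umbrella} the positive part is not written,
and the inequality is to be read for $M\geq e^{n\vartheta(\rho)}$. Some
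such convention is necessary. For two distinct codewords on the noiseless
binary channel, with $n=\rho=2$, the left side is $0$, while the right
side without the positive part would be $1/4$.}

\begin{theorem}
\label{th}
For every DMC, every $\rho\geq1$ and every code of block-length $n$ with
$M\geq2$ codewords,
\begin{align}
\max_m\sum_{m'\neq m}\vPsi_m^\dagger\vPsi_{m'}
&\geq\frac1M\sum_m\sum_{m'\neq m}\vPsi_m^\dagger\vPsi_{m'}\nonumber\\
&\geq\frac{\big[Me^{-n\vartheta(\rho)}-1\big]_+^{\rho}}{(M-1)^{\rho-1}}.
\label{eq:main}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor}
If $\rho\geq1$ and $R>\vartheta(\rho)$, then
$E(R)\leq2\rho\,\vartheta(\rho)$ for every DMC, and
$E(R)\leq\rho\,\vartheta(\rho)$ for every pairwise reversible DMC.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{th}]
Take $\{\tpsi_x\}$ and $\vf$ attaining \eqref{eq:theta}, and put
$\vv_x=\tpsi_x/(\vf^\dagger\tpsi_x)$. By \eqref{eq:rep} and
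\eqref{eq:theta}, for all $x,x'$,
\begin{equation}
\vf^\dagger\vv_x=1,\qquad
|\vv_x^\dagger\vv_{x'}|\leq
e^{\vartheta(\rho)}(\vpsi_x^\dagger\vpsi_{x'})^{1/\rho}.
\label{eq:v}
\end{equation}
Each $\vV_{\vx}=\vv_{x_1}\otimes\cdots\otimes\vv_{x_n}$ has scalar product
$1$ with the unit vector $\vf^{\otimes n}$, so a sum of $M$ of them has
length at least $M$. Thus, if $\beta$ is the mean of
$\vPsi_m^\dagger\vPsi_{m'}$ over the pairs $m\neq m'$,
\begin{align}
M^2\leq\Big\|\sum_m\vV_{\vx_m}\Big\|^2
&\leq e^{n\vartheta(\rho)}\sum_{m,m'}(\vPsi_m^\dagger\vPsi_{m'})^{1/\rho}
\label{eq:key}\\
&\leq e^{n\vartheta(\rho)}\big(M+M(M-1)\beta^{1/\rho}\big),\nonumber
\end{align}
by \eqref{eq:v} and the concavity of $t^{1/\rho}$. Therefore
\begin{equation}
\beta^{1/\rho}\geq\frac{[Me^{-n\vartheta(\rho)}-1]_+}{M-1}.
\label{eq:beta}
\end{equation}
This is \eqref{eq:main}, whose middle term is $(M-1)\beta$.
\end{IEEEproof}

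\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
If $M\geq e^{nR}$, then by \eqref{eq:beta} some pair of codewords has
Bhattacharyya coefficient
\[
\gamma\geq\beta\geq\big(e^{-n\vartheta(\rho)}-e^{-nR}\big)^\rho
=e^{-n\rho\,\vartheta(\rho)}(1-o(1)),
\]
where the $o(1)$ term does not depend on the code. Insert this in
\eqref{eq:general} or \eqref{eq:reversible}, and let $n\to\infty$.
\end{IEEEproof}

It may be useful to say exactly what has been removed. Kronecker products
and Jensen's inequality are used in \cite{umbrella} too. Between those two
steps, the proof there arranges the vectors of the codewords in a matrix
$\bm{\Phi}$ and invokes three facts: the variational bound on the largest
eigenvalue of $\bm{\Phi}\bm{\Phi}^\dagger$, the equality of the non-zero
spectra of $\bm{\Phi}\bm{\Phi}^\dagger$ and $\bm{\Phi}^\dagger\bm{\Phi}$,
and the bound on an eigenvalue by the largest absolute row sum. The first
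inequality in \eqref{eq:key}, which says that a vector is at least as long
as its projection, replaces all three. The maximum over $m$ came from the
row sum bound, and this is why it can now be replaced by an average.

\section{Connections with other results}
\label{sec:connections}

A first connection is with the expurgated bound \cite{gallager}. For the
$n$-fold extension of the channel, Gallager's normalized coefficient is
\[
E^{(n)}_{\mathrm{x}}(\rho)=\max_P\Big[-\frac{\rho}{n}\log
\sum_{\vx,\vx'}P(\vx)P(\vx')(\vPsi_{\vx}^\dagger\vPsi_{\vx'})^{1/\rho}\Big],
\]
with $P$ ranging over the distributions on $\mathcal{X}^n$. For any such
$P$, the vector $\sum_{\vx}P(\vx)\vV_{\vx}$ has scalar product $1$ with
$\vf^{\otimes n}$. Using it in place of the sum in \eqref{eq:key} gives
\[
1\leq e^{n\vartheta(\rho)}
\sum_{\vx,\vx'}P(\vx)P(\vx')(\vPsi_{\vx}^\dagger\vPsi_{\vx'})^{1/\rho}.
\]
Hence, for every DMC and every $\rho\geq1$,
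\begin{equation}
\sup_nE^{(n)}_{\mathrm{x}}(\rho)\leq\rho\,\vartheta(\rho).
\label{eq:ex}
\end{equation}
In \cite[Sec.~IV]{umbrella} this inequality is stated under the assumption
that the optimal representation has non-negative scalar products, a
property which is conjectured there to hold always. We make no claim about
that conjecture, but \eqref{eq:ex} does not depend on it.

The same step also replaces the eigenvalue lemma on which the Elias-type
bounds of \cite{elias1}, \cite{elias2} rest. If
$\bm{u}_1,\ldots,\bm{u}_M$ and $\bm{w}$ are unit vectors with $M\geq2$ and
$|\bm{w}^\dagger\bm{u}_m|^2\geq c>0$ for all $m$, then
\begin{equation}
M^2\leq\Big\|\sum_m\frac{\bm{u}_m}{\bm{w}^\dagger\bm{u}_m}\Big\|^2
\leq\frac1c\sum_{m,m'}|\bm{u}_m^\dagger\bm{u}_{m'}|.
\label{eq:lemma}
\end{equation}
So the mean of $|\bm{u}_m^\dagger\bm{u}_{m'}|$ over $m\neq m'$ is at least
$(Mc-1)/(M-1)$. That lemma asserts the same of the maximum.

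We end with the origins of the ingredients. The function
$\vartheta(\rho)$, the outer inequality of Theorem~\ref{th},
Corollary~\ref{cor} and the Jensen step are due to Dalai \cite{umbrella}.
The use of Kronecker products is due to Lov\'asz, who also divides each
vector by its scalar product with the handle in the proof of
\cite[Th.~3]{lovasz}. In matrix language, this makes the Gram matrix of
the $\vv_x$ dominate the all-ones matrix. Such certificates are familiar
in the zero-error problem; see \cite[Lemma 8.1]{finite} for a recent
instance. Estimating the squared length of the sum of all codewords is the
usual route to the Plotkin bound, of which the umbrella bound was already
seen to be a variant in \cite{elias1}. Finally, \eqref{eq:lemma} is
essentially the Hal\'asz--Montgomery inequality
\[
\Big(\sum_m|\bm{w}^\dagger\bm{u}_m|\Big)^2\leq
\|\bm{w}\|^2\sum_{m,m'}|\bm{u}_m^\dagger\bm{u}_{m'}|
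\]
of analytic number theory \cite[Ch.~1]{montgomery}, while the spectral
argument of \cite{umbrella} amounts to the related inequality of Bombieri
\cite{bombieri}.

\end{document}
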